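\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\U}{\mathcal{U}}

\title{A Note on In-Expectation Regret for Linear Quadratic Control without a Stabilizing Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most regret bounds for learning the linear quadratic regulator hold with high probability. They do not carry over to the expected regret, because the cost on the failure event can grow exponentially. Existing in-expectation bounds for general systems avoid this by assuming that a stabilizing controller is given and that the noise is sub-Gaussian. We show that neither assumption is needed. A single policy, which knows only the cost matrices, has expected regret $O(\sqrt{T})$ on every stabilizable system driven by centered i.i.d.\ noise with a finite, nonsingular covariance. The bound has no logarithmic factor, and its leading term has the optimal dependence on the dimensions. The main tool is a counterpart of the witness condition from statistical learning, which the policy enforces by itself.
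\end{abstract}

\section{Introduction}
Controlling an unknown linear system with quadratic costs is a basic model of reinforcement learning with continuous states. A learner is judged by its regret against the optimal controller. The regret is random, so a guarantee may hold with \emph{high probability} or \emph{in expectation}. In control the two are far apart. The objective is an expected cost, and a controller that destabilizes the system makes the cost grow exponentially. An event of very small probability can therefore dominate the objective.

Let $d$ and $p$ be the dimensions of the state and the input, and let $T$ be the horizon. \citet{as11} proved a high-probability regret bound of order $\tilde O(\sqrt T)$. Certainty equivalence with random exploration also attains this rate \citep{mtr19}, and \citet{sf20} showed that the optimal order is $\sqrt{p^2dT}$ up to logarithms. \citet{wj22} removed the logarithms for a bound in probability. The last three results start from a known stabilizing controller. One can do without it \citep{as11,ftm19,ch21,lale22}, but these guarantees allow a failure event on which they say nothing. For the expected regret, \citet{cck20} treat partially known systems, and \citet{jp22} obtain $\tilde O((d+p)\sqrt{dT})$ for fully unknown ones. Both need Gaussian or sub-Gaussian noise and a stabilizing controller to fall back on. Recent local minimax results likewise start from a known nominal model \citep{liu26}. The in-expectation results we know of that need no such information concern scalar systems with a known input coefficient \citep{rantzer18,carruth22}. To our knowledge it has remained open whether $\sqrt T$ expected regret is possible for a general system about which nothing is known.

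We show that it is, and that a finite variance of the noise is enough. Compared with \citet{jp22}, we remove the stabilizing controller, the tail assumption and the logarithmic factor, and we replace $d+p$ by $p$ in the leading term. We make no attempt to keep the lower-order terms small.

Our starting point is the note of \citet{mey20}, which turns high-probability bounds for unbounded losses into in-expectation bounds through the witness condition of \citet{gm20}. In control no such condition holds by itself, so we build one into the policy. The other ingredients are known. Searching through a dense list of controllers goes back to \citet{martensson85}, and discarding controllers that the data contradict is the principle of unfalsified control \citep{st97}. The exploration schedule follows \citet{sf20}. Medians of least squares estimates are a standard remedy for heavy tails \citep{hs16}, also in system identification \citep{km25}.

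\section{Preliminaries}
Starting from a fixed $x_0$, the state $x_t\in\mathbb{R}^d$ evolves as
\[
x_{t+1}=Ax_t+Bu_t+w_t .
\]
The input $u_t\in\mathbb{R}^p$ may depend on $x_0,\dots,x_t$ and on independent randomness. The $w_t$ are i.i.d.\ with mean zero and covariance $\Sigma\succ0$. The pair $(A,B)$ is \emph{stabilizable}: for some matrix $K$, called a \emph{gain}, $A+BK$ has spectral radius below one. The cost at time $t$ is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\E[X;F]$ for the expectation of $X$ times the indicator of $F$.

We use standard facts on the Riccati equation \citep{lr95}. There are a unique $P\succ0$ and a unique gain $K_*$ such that $L_*:=A+BK_*$ is stable and
\begin{equation}\label{eq:riccati}
P=Q+K_*^\top RK_*+L_*^\top PL_*,\qquad RK_*+B^\top PL_*=0 .
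\end{equation}
The optimal average cost is $J_*=\tr(P\Sigma)$. The map $\mathcal K:(A,B)\mapsto K_*$ is smooth on the open set of stabilizable pairs. We set
\[
\Psi:=R+B^\top PB,\qquad \Sigma_*:=\sum_{t\ge0}L_*^t\Sigma (L_*^t)^\top,\qquad \beta:=\|\Psi^{-1}\|\,\|P\|^2\,\|\Sigma_*\| .
\]
We will need one directional derivative, which also appears in \citet{sf20}:
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\,\mathcal K(A-s\Delta K_*,\,B+s\Delta)\Big|_{s=0}=-\Psi^{-1}\Delta^\top PL_* .
\end{equation}
Indeed, along this path $L'=BK'$ at $s=0$. Differentiating the first equation in \eqref{eq:riccati} and using the second gives $P'=L_*^\top P'L_*$, so $P'=0$. Differentiating the second then gives \eqref{eq:derivative}.

\subsection{In-Expectation Regret}
The regret is $\Reg_T:=\sum_{t<T}c_t-TJ_*$, and the \emph{excess cost} at time $t$ is
\[
e_t:=(u_t-K_*x_t)^\top\Psi(u_t-K_*x_t)\ge0 .
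\]
By \eqref{eq:riccati} we have $c_t+(Ax_t+Bu_t)^\top P(Ax_t+Bu_t)=x_t^\top Px_t+e_t$. If states and inputs have finite second moments, taking expectations and summing gives
\begin{equation}\label{eq:excess}
\E[\Reg_T]\le x_0^\top Px_0+\sum_{t<T}\E[e_t].
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a policy, depending only on $Q$ and $R$, such that for every stabilizable $(A,B)$, every $x_0$ and every centered noise distribution with finite covariance $\Sigma\succ0$,
\[
\limsup_{T\to\infty}\frac{\E[\Reg_T]}{\sqrt{p^2dT}}\le 5\|\Psi\|+7000\,\beta\,\|\Sigma\| .
\]
Moreover $\E[\Reg_T]\le C\sqrt T$ for all $T\ge1$, where $C<\infty$ depends on the instance.
\end{theorem}

Without stabilizability or without a finite variance, no policy has a finite expected average cost. The order $\sqrt{p^2dT}$ is that of the local minimax lower bound of \citet{sf20}, which holds for non-degenerate systems with Gaussian noise.

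\subsection{The Policy}
Fix a dense sequence of gains $K^{(1)},K^{(2)},\dots$ with $\|K^{(i)}\|\le i$. Let $\eta_t$ be independent and uniform on $\{-1,1\}^p$. The policy runs in epochs $j=5,6,\dots$, and epoch $j$ uses the parameters
\[
N=2^j,\qquad n=N/32,\qquad \sigma^2=\sqrt{d/N},\qquad m=m_j=\max\{2^i:2^i\le j^{1/3}\}.
\]
Note that $m$ divides $n$.

\paragraph{Trials} A \emph{trial} of a gain $K$ plays $u_t=Kx_t+\sigma\eta_t$ for at most $N$ steps. Let $y_k$ be the state after $km$ steps of the trial. We say that the $k$-th stretch of $m$ steps is a \emph{witness} against $K$ if
\begin{equation}\label{eq:witness}
|y_{k+1}|>\tfrac12|y_k|+N^2 .
\end{equation}
At the second witness the trial stops and $K$ is \emph{rejected}. A trial that reaches $N$ steps without rejection is \emph{completed}.

\paragraph{Epochs} Epoch $j$ starts with an estimate $\hat K_j$, where $\hat K_5=0$. It tries the gains $\hat K_j,K^{(1)},\dots,K^{(m)}$ in this order, each from the state left by the previous trial. The epoch ends with the first completed trial. If all these gains are rejected it also ends, and we call it \emph{exhausted}.

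\paragraph{Estimates} In a trial of $K$ we have $x_{t+1}=\Theta z_t+w_t$, where $z_t=(x_t,\eta_t)$, $L=A+BK$ and $\Theta=[L,\ \sigma B]$. We split a completed trial into $32$ blocks of $n$ steps and compute on each block $l$
\[
\hat\Theta_l=\Big(\sum x_{t+1}z_t^\top\Big)\Big(I+\sum z_tz_t^\top\Big)^{-1}.
\]
Let $[\hat L,\ \sigma\hat B]$ be the entrywise median (the $16$-th smallest value) of these matrices, and let $\hat A=\hat L-\hat BK$. We set $\hat K_{j+1}=\mathcal K(\hat A,\hat B)$ if $(\hat A,\hat B)$ is stabilizable and this gain has norm at most $m$. Otherwise, and after an exhausted epoch, we set $\hat K_{j+1}=0$.

\paragraph{Conventions} All gains used in epoch $j$ have norm at most $m$, and the epoch lasts between $1$ and $(m+1)N$ steps. Hence all second moments below are finite. Constants $c,C>0$ and terms $o(1)$ are deterministic and may depend on the instance. Limits refer to $j\to\infty$, and statements about epoch $j$ are made for all sufficiently large $j$. We write $f\lesssim g$ for $f\le N^{o(1)}g$.

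We fix a closed ball $\U$ around $K_*$, small enough that for some $\rho<1$, all $K\in\U$ and all small $\sigma$, the matrix $L=A+BK$ satisfies
\begin{equation}\label{eq:ball}
\|L^t\|\le C\rho^t\quad(t\ge0),\qquad \sum_{t\ge0}L^t(\Sigma+\sigma^2BB^\top)(L^t)^\top\preceq2\Sigma_* .
\end{equation}
This is possible by continuity, since $L_*$ is stable and $\Sigma_*\succ0$. Let $s_j$ be the first state of epoch $j$, and let $Z_j$ be the sum of the $e_t$ over the epoch. With $q(D):=\tr(D^\top\Psi D\Sigma_*)$ we define
\[
\delta_j:=\Prob(\hat K_j\notin\U),\qquad \epsilon_j:=\E[q(\hat K_j-K_*);\hat K_j\in\U],\qquad \alpha_j:=\E|s_j|^2 .
\]

\section{High-Probability Estimates Imply In-Expectation Regret}
Suppose that an excess risk is at most $\epsilon$ with probability $1-\delta$. The witness condition asks that a fixed fraction of the expected excess loss comes from losses below a level $u$. Under this condition \citet[Theorem 1]{mey20} splits the expectation according to the failure event and obtains a bound of order $\epsilon+u\delta$. We prove a bound of the same form for one epoch, with $u=N^{5+o(1)}$.

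\paragraph{The Two-Witness Rule} The rule has two tasks. A bad gain must be stopped before its cost exceeds a polynomial level. A good gain must be rejected so rarely that rejection is negligible even when it is weighted by the squared state. The second task is the reason for asking for two witnesses. Against a good gain they come from two independent shocks. The later shock determines the size of the state, and the earlier one makes the event unlikely.

\begin{lemma}\label{lem:trial}
Condition on the history up to the start of a trial in epoch $j$, with gain $K$ and initial state $x$. Count time from this start and let $\tau$ be the length of the trial. With $\Gamma:=(2+\|A\|+m\|B\|)^m$,
\begin{align}
\E\sum_{t=0}^{\tau}|x_t|^2&\le C\Gamma^7(|x|^2+N^5),\label{eq:cap}\\
\E[|x_\tau|^2;\text{completed}]&\lesssim 2^{-N/m}|x|^2+N^5 .\label{eq:contract}
\end{align}
The bound \eqref{eq:cap} also holds for the rest of a running trial, conditionally on the history up to a state $y_k=x$. If $\|(A+BK)^m\|\le1/4$, then
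\begin{equation}\label{eq:reject}
\E[|x_\tau|^2+N^5;\text{rejected}]\lesssim N^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $m\le j^{1/3}$, we have $\log\Gamma^m=O(j^{2/3}\log j)$, and so $\Gamma\le\Gamma^m\lesssim1$. The trial starts at a stopping time. The vectors $v_t=\sigma B\eta_t+w_t$, $0\le t<N$, are therefore conditionally i.i.d., and they are defined whether or not the trial stops early. Let $M=\max_{t<N}|v_t|$, so that $\E M^2\le CN$. While the trial runs,
\[
y_{k+1}=L^my_k+\xi_k,\qquad \xi_k:=\sum_{i<m}L^{m-1-i}v_{km+i}.
\]
The $\xi_k$ are i.i.d.\ with $\E|\xi_k|^2\lesssim1$. Every state from $y_k$ to $y_{k+1}$ has norm at most $\Gamma(|y_k|+M)$.

The inequality $|y_{k+1}|\le\frac12|y_k|+N^2+M$ holds if the stretch is not a witness. For a witness it holds after multiplying the right-hand side by $2\Gamma$. There are at most two witnesses, so
\[
|y_k|\le4\Gamma^2\big(2^{-k}|x|+2N^2+2M\big)\qquad\text{whenever }km\le\tau .
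\]
Squaring, summing and using $m\le\Gamma$ gives \eqref{eq:cap}. Taking $k=N/m$ gives \eqref{eq:contract}. The same argument can be started at any $y_k$.

Now let $\|L^m\|\le1/4$, so that $|y_{k+1}|\le\frac14|y_k|+|\xi_k|$. By \eqref{eq:witness}, a witness satisfies $|\xi_k|>\frac14|y_k|+N^2$, and hence also $|y_{k+1}|\le2|\xi_k|$. Markov's inequality gives $\pi:=\Prob(|\xi_0|>N^2)\lesssim N^{-4}$. Summing over the positions $k<k'$ of the two witnesses,
\[
\E[|x_\tau|^2+N^5;\text{rejected}]\le\sum_{k<k'}\pi\big(4\E|\xi_{k'}|^2+N^5\pi\big)\lesssim N^{-2}+N^{-1}.\qedhere
\]
\end{proof}

An epoch has at most $m+1$ trials, and $(1+C\Gamma^7)^{m+1}\lesssim1$. Also $e_t\lesssim|x_t|^2+1$. We can therefore apply \eqref{eq:cap} to the trials one after the other. Conditionally on the start of any trial at a state $x$, this gives
\begin{equation}\label{eq:rest}
\E\Big[|s_{j+1}|^2+\sum_{t\text{ in the rest of epoch }j}(|x_t|^2+e_t)\Big]\lesssim|x|^2+N^5 .
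\end{equation}
This bound takes the place of the witness condition.

\begin{theorem}\label{thm:transfer}
For all large $j$,
\begin{align}
\E[Z_j]&\le N\sigma^2\tr\Psi+2N\epsilon_j+N^{o(1)}(1+\alpha_j+N^5\delta_j),\label{eq:transfer}\\
\alpha_{j+1}&\le\tfrac12\alpha_j+N^{o(1)}(1+N^5\delta_j),\label{eq:alpha}
\end{align}
and
\begin{equation}\label{eq:exhausted}
\E[|s_{j+1}|^2+N^5;\text{epoch $j$ is exhausted}]\lesssim N^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
The stabilizing gains form a nonempty open set, which therefore contains some $K^{(i)}$. As $m\to\infty$, this gain is eventually on the list. For large $j$, both it and all gains in $\U$ satisfy $\|(A+BK)^m\|\le1/4$. In an exhausted epoch $K^{(i)}$ is tried and rejected. So \eqref{eq:exhausted} follows from \eqref{eq:reject}, with \eqref{eq:rest} applied to any later trials.

For the other two claims we split according to three events.

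First, suppose $\hat K_j\notin\U$. This event is determined at the start of the epoch. By \eqref{eq:rest}, its contribution to $\E[Z_j]$ is $\lesssim\alpha_j+N^5\delta_j$. The same bound holds for its contribution to the second moment of the initial state of each trial. Applying \eqref{eq:contract} to each trial, and \eqref{eq:exhausted} if none is completed, its contribution to $\alpha_{j+1}$ is $\lesssim2^{-N/m}\alpha_j+N^5\delta_j+N^{-1}$.

Second, suppose $\hat K_j\in\U$ and this gain is rejected. By \eqref{eq:reject} and \eqref{eq:rest}, the contributions to $\E[Z_j]$ and to $\alpha_{j+1}$ are both $\lesssim N^{-1}$.

Third, suppose $\hat K_j\in\U$ and its trial is completed. The epoch then agrees with the \emph{unstopped run}, which plays $\hat K_jx_t+\sigma\eta_t$ for $N$ steps and ignores all witnesses. Our quantities are non-negative, so we may bound them by those of the unstopped run on the event $\{\hat K_j\in\U\}$. Conditionally on the start of the epoch, this run satisfies by \eqref{eq:ball}
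\[
\E[x_tx_t^\top]\preceq L^ts_js_j^\top(L^t)^\top+2\Sigma_* .
\]
Since $\eta_t$ is centered and independent of $x_t$, it follows that, again conditionally,
\[
\E[e_t]\le\sigma^2\tr\Psi+2q(\hat K_j-K_*)+C\rho^{2t}|s_j|^2 .
\]
The contribution to $\E[Z_j]$ is thus at most $N\sigma^2\tr\Psi+2N\epsilon_j+C\alpha_j$. The contribution to $\alpha_{j+1}$ is at most $C\rho^{2N}\alpha_j+C$.

Adding the three cases proves \eqref{eq:transfer}. It also proves \eqref{eq:alpha}, because $N^{o(1)}2^{-N/m}+C\rho^{2N}\to0$.
\end{proof}

\paragraph{Example: One Witness Is Not Enough} The usual safeguard is to switch to a known stabilizing gain as soon as the state is large. With only a finite variance this can destroy the rate. Let $d=p=1$ and let the noise be symmetric with variance one. Consider a policy that plays $K_0x_t$ whenever $|x_t|>r_t$, for a fixed $K_0\ne K_*$ and fixed nondecreasing thresholds $r_t$. Let $K_s$ be the optimal gain when $s$ steps remain. The Riccati iteration converges geometrically, so $K_s\to K_*$, and dynamic programming gives
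\[
\E[\Reg_T]\ge R\sum_{t<T}\E(u_t-K_{T-t}x_t)^2-C .
\]
For any $h$, one of $|h+w|$ and $|h-w|$ is at least $|w|$. Hence $\E[x_t^2;|x_t|>r_t]\ge\frac12\E[w_0^2;|w_0|>r_T]$ for $1\le t\le T$, and
\[
\E[\Reg_T]\ge cT\,\E[w_0^2;|w_0|>r_T]-C .
\]
This tail can tend to zero arbitrarily slowly. Whatever the thresholds are, some noise distribution thus forces an expected regret of at least $T/\log T$ for large $T$.

\section{In-Expectation Errors Imply High-Probability Estimates}
To use Theorem \ref{thm:transfer} we need $\delta_j$ to be about $N^{-5}$ or smaller. This must hold even if the data come from a poor gain, since otherwise an early mistake could persist. We first bound the error of a single block in expectation, for an arbitrary gain. Markov's inequality and the median then give the high-probability statement. The first lemma is an in-expectation form of a standard argument of \citet{lw82}.

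\begin{lemma}\label{lem:self}
Let $(\mathcal G_t)$ be a filtration. Let $b_t\in\mathbb{R}^k$ be square integrable and $\mathcal G_{t-1}$-measurable. Let $\zeta_t$ be $\mathcal G_t$-measurable, centered and independent of $\mathcal G_{t-1}$, with $\E|\zeta_t|^2=\nu^2$. Put $V_t=I+\sum_{i\le t}b_ib_i^\top$ and $S_t=\sum_{i\le t}b_i\zeta_i^\top$. Then
\[
\E\tr(S_t^\top V_t^{-1}S_t)\le\nu^2k\log\Big(1+\E\sum_{i\le t}|b_i|^2\Big).
\]
\end{lemma}

\begin{proof}
Since $V_t$ is $\mathcal G_{t-1}$-measurable and $V_t\succeq V_{t-1}$,
\[
\E[\tr(S_t^\top V_t^{-1}S_t)\mid\mathcal G_{t-1}]\le\tr(S_{t-1}^\top V_{t-1}^{-1}S_{t-1})+\nu^2b_t^\top V_t^{-1}b_t .
\]
Moreover $b_t^\top V_t^{-1}b_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. Sum over $t$, use $\det V_t\le(1+\sum_{i\le t}|b_i|^2)^k$, and apply Jensen's inequality.
\end{proof}

For block $l$ of any trial, let $\Delta_l:=\hat\Theta_l-\Theta$ if the trial runs through the whole block, and $\Delta_l:=0$ otherwise.

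\begin{lemma}\label{lem:block}
Condition on the history up to the start of a block in epoch $j$, and suppose that the current state has norm at most $N^6$. Then $\E\min\{1,\|\Delta_l\|_F^2\}\lesssim N^{-1}$.
\end{lemma}

\begin{proof}
Count time from the start of the block, and let $\chi_t$ indicate that the trial is still running at step $t$. We apply Lemma \ref{lem:self} twice. The first application uses the vectors $\chi_tz_t$ and the noise $w_t$, for $0\le t<n$. Call the resulting matrices $V$ and $S$. The second uses
\[
b_t=\chi_{t-1}(\Theta z_{t-1},0),\qquad \zeta_t=(w_{t-1},\eta_t),\qquad 1\le t<n .
\]
Call the resulting matrices $\bar V$ and $\bar S$. By \eqref{eq:cap} and $\|\Theta\|\lesssim1$, the expected sum of squares is $\lesssim N^{12}$ in both cases. Hence
\begin{equation}\label{eq:two}
\E\tr(S^\top V^{-1}S)\lesssim1,\qquad \E\tr(\bar S^\top\bar V^{-1}\bar S)\lesssim1 .
\end{equation}

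Suppose the trial runs through the block. Then $z_t=b_t+\zeta_t$ for $1\le t<n$, and so
\[
V\succeq\bar V+\bar S+\bar S^\top+\sum\zeta_t\zeta_t^\top\succeq\sum\zeta_t\zeta_t^\top-\bar S^\top\bar V^{-1}\bar S .
\]
The last step uses $(\bar V+\bar S)^\top\bar V^{-1}(\bar V+\bar S)\succeq0$. The $\zeta_t$ are i.i.d.\ with nonsingular covariance, so $\E[\zeta_1\zeta_1^\top;|\zeta_1|\le C]\succ0$ for some $C$. Hoeffding's inequality, applied to the entries of the truncated matrices, gives $\sum\zeta_t\zeta_t^\top\succeq2cnI$ except with probability exponentially small in $n$. By \eqref{eq:two} and Markov's inequality, $\bar S^\top\bar V^{-1}\bar S\preceq cnI$ except with probability $\lesssim N^{-1}$.

Outside these two exceptional events, either $\Delta_l=0$, or $V\succeq cnI$ and
\begin{equation}\label{eq:normal}
\Delta_lV=S^\top-\Theta .
\end{equation}
In the latter case $\|\Delta_l\|_F^2\le2\tr(S^\top V^{-1}S)/(cn)+2\|\Theta\|_F^2/(cn)^2$. The claim now follows from \eqref{eq:two}.
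\end{proof}

\begin{theorem}\label{thm:estimate}
We have $\delta_j\lesssim N^{-6}$, $\alpha_j\lesssim1$ and
\[
\epsilon_{j+1}\le(512+o(1))\,\beta\,\|\Sigma\|\,p\sqrt{d/N}.
\]
\end{theorem}

\begin{proof}
We use one property of the median: for each entry, at least $16$ of the $32$ block estimates are at least as far from the true value as the median is.

\emph{The failure probability.} From \eqref{eq:alpha} and $\delta_j\le1$ we get the rough bound $\alpha_j\lesssim N^5$. Call a block \emph{inaccurate} if it starts at a state of norm at most $N^6$ and $\|\Delta_l\|_F>\sigma/m^2$. By Lemma \ref{lem:block} and Markov's inequality, this has conditional probability $\lesssim m^4/(\sigma^2N)\lesssim N^{-1/2}$ given the past. Let $G_j$ be the event that none of the following happens in epoch $j$.
\begin{enumerate}
\item The epoch is exhausted. This has probability $\lesssim N^{-6}$ by \eqref{eq:exhausted}.
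\item Some state has norm above $N^6$. This has probability $\lesssim(\alpha_j+N^5)/N^{12}\lesssim N^{-7}$ by \eqref{eq:rest}.
\item Some trial has at least $16$ inaccurate blocks. By successive conditioning, this has probability $\lesssim(m+1)\binom{32}{16}N^{-8}$.
\end{enumerate}
Thus $\Prob(G_j^c)\lesssim N^{-6}$. On $G_j$ every entry of the median is within $\sigma/m^2$ of the corresponding entry of $\Theta$. Since $\|K\|\le m$, this gives $\|\hat A-A\|+\|\hat B-B\|\le C/m$. Therefore
\begin{equation}\label{eq:close}
\hat K_{j+1}=\mathcal K(\hat A,\hat B)\quad\text{and}\quad\|\hat K_{j+1}-K_*\|=o(1)\qquad\text{on }G_j .
\end{equation}
This proves $\delta_{j+1}\lesssim N^{-6}$, which is the first claim up to a shift of the index. Inserting it into \eqref{eq:alpha} gives $\alpha_j\lesssim1$.

\emph{The accuracy.} Let $H$ be the event that $G_{j-1}$ and $G_j$ hold, that the trial of $\hat K_j$ is completed, and that each of its blocks satisfies
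\[
\|\Delta_l\|_F\le N^{-1/8},\qquad I+\sum\eta_t\eta_t^\top\succeq\tfrac n2I .
\]
On $G_{j-1}$ we have $\hat K_j\in\U$. So \eqref{eq:reject}, Lemma \ref{lem:block} with Markov's inequality, and Hoeffding's inequality give $\Prob(H^c)\lesssim N^{-3/4}$. As $q(K-K_*)$ is bounded for $K\in\U$, the event $H^c$ contributes $o(N^{-1/2})$ to $\epsilon_{j+1}$.

On $H$ write $\Delta_B=\hat B-B$ and $\Delta_L=\hat L-L$. Then $\hat A-A=\Delta_L-\Delta_B\hat K_j$, and $\hat K_j=K_*+o(1)$ by \eqref{eq:close}. The smoothness of $\mathcal K$ and \eqref{eq:derivative} give
\[
\hat K_{j+1}-K_*=-\Psi^{-1}\Delta_B^\top PL_*+O(\|\Delta_L\|_F)+o(1)\|\Delta_B\|_F .
\]
Since $L_*\Sigma_*L_*^\top\preceq\Sigma_*$, we have $q(\Psi^{-1}\Delta_B^\top PL_*)\le\beta\|\Delta_B\|_F^2$. It follows that
\begin{equation}\label{eq:q}
q(\hat K_{j+1}-K_*)\le(2\beta+o(1))\|\Delta_B\|_F^2+C\|\Delta_L\|_F^2 .
\end{equation}

Split $\Delta_l=[\Delta_l^x,\ \Delta_l^\eta]$ into its first $d$ and last $p$ columns. The property of the median gives
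\[
\|\Delta_L\|_F^2\le\frac1{16}\sum_l\|\Delta_l^x\|_F^2,\qquad \sigma^2\|\Delta_B\|_F^2\le\frac1{16}\sum_l\|\Delta_l^\eta\|_F^2 .
\]
Lemma \ref{lem:block} thus yields $\E[\|\Delta_L\|_F^2;H]\lesssim N^{-1}$. For $\Delta_B$ we have to avoid the factor $N^{o(1)}$. The last $p$ columns of \eqref{eq:normal} read
\[
\Delta_l^\eta\Big(I+\sum\eta_t\eta_t^\top\Big)=\sum w_t\eta_t^\top-\sigma B-\Delta_l^x\sum x_t\eta_t^\top ,
\]
so on $H$
\[
\|\Delta_l^\eta\|_F\le\frac2n\Big(\Big\|\sum w_t\eta_t^\top\Big\|_F+C+N^{-1/8}\Big\|\sum x_t\eta_t^\top\Big\|_F\Big).
\]
We bound the second moment of the right-hand side through the unstopped run on $\{\hat K_j\in\U\}$. Both sums are then martingales. The first has second moment at most $np\tr\Sigma$. The second has second moment at most $C(N+\alpha_j)=O(N)$, by \eqref{eq:ball}. Minkowski's inequality gives $\E[\|\Delta_l^\eta\|_F^2;H]\le(4+o(1))p\tr\Sigma/n$, and hence
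\[
\E[\|\Delta_B\|_F^2;H]\le(256+o(1))\frac{p\tr\Sigma}{\sigma^2N}\le(256+o(1))\|\Sigma\|\,p\sqrt{d/N}.
\]
Together with \eqref{eq:q} this proves the bound on $\epsilon_{j+1}$.
\end{proof}

It remains to add up the epochs. As their lengths are random, we also have to account for late epochs that are reached early.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Insert Theorem \ref{thm:estimate} into \eqref{eq:transfer}, and note that the bound on $\epsilon_j$ has $N/2$ in place of $N$. We obtain
\[
\E[Z_j]\le\big(\|\Psi\|+1024\sqrt2\,\beta\|\Sigma\|+o(1)\big)\,p\sqrt{d\,2^j}.
\]
Let $T$ be large and $J=\lceil\log_2T\rceil$. An epoch $j\ge J$ that is not exhausted lasts at least $T$ steps. Since $e_t\ge0$,
\[
\sum_{t<T}\E[e_t]\le\sum_{j\le J}\E[Z_j]+\sum_{j\ge J}\E[Z_{j+1};\text{epoch $j$ is exhausted}].
\]
By \eqref{eq:rest} and \eqref{eq:exhausted}, the $j$-th term of the second sum is at most $2^{-j+o(j)}$, so this sum tends to zero. In the first sum, the finitely many epochs to which our bounds do not apply contribute a finite constant. For the others we use
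\[
\sum_{j\le J}2^{j/2}\le\frac{\sqrt{2T}}{1-2^{-1/2}}<4.83\sqrt T .
\]
The bound on the limit superior now follows from \eqref{eq:excess}. The second statement follows because $\E[\Reg_T]$ is finite for every $T$.
\end{proof}

The cost of the early epochs is finite, but our bound on it is very large, as the policy searches blindly until its list contains a stabilizing gain. Some start-up cost exponential in the dimension is unavoidable without a stabilizing controller \citep{ch21}. We do not know whether Theorem \ref{thm:main} can be achieved with a start-up cost of only that order, and we have not treated noise with a singular covariance.

\end{document}
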